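# To Divide or Not: Decidability of Single-Output, Recursion-Free Synthesis with Uncomputable Symbols over the Reals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A specification in nonlinear real arithmetic may have a valid output for every input and still have no recursion-free program that computes one. We ask whether the existence of such a program can be decided. Our specifications have any number of real inputs and one real output. All other uninterpreted symbols are uncomputable, that is, forbidden in the program. Programs consist of rational constants, arithmetic and case distinctions, with no bound on their size. We prove that existence is decidable when all four arithmetic operations are computable. It becomes undecidable when division is declared uncomputable, although it stays decidable over a bounded box of inputs. It is decidable again when only linear operations are computable. These results hold for total and for partial function synthesis. As a corollary, it is decidable whether a sentence $\forall x_1\dots x_n\exists y.\psi$, with $\psi$ quantifier-free, holds in all ordered fields.

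## I. Introduction

A complete synthesis procedure returns a program when one exists and reports failure otherwise. For recursion-free programs over a decidable theory, enumeration solves the first half of this task. The second half requires ruling out infinitely many programs at once.

Hozzová and Bjørner [1] study specifications $\forall\boldsymbol c.\exists y.\forall\boldsymbol u.\Phi$, in which the *uncomputable* symbols $\boldsymbol u$ may not occur in the program [2]. Their algorithm combines quantifier projection with witness extraction, for uninterpreted functions and linear arithmetic. They treat all theory operations as computable and leave other theories to future work.

Nonlinear real arithmetic (NRA) shows what is missing. Quantifier elimination supplies every projection, but it does not supply witnesses. For instance, no recursion-free program approximates $\sqrt c$ within a factor of two for all $c>0$. Recent completeness results either assume that a program exists [3] or allow loops and restrict inputs to the rationals [4]. To our knowledge, no procedure was known that decides whether an NRA specification has a recursion-free program, even for one output. We give one, and we determine what happens when division or multiplication is itself uncomputable.

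*Contributions.* For NRA specifications with one output, and with no computable uninterpreted functions or predicates, we prove the following.

1. Total and partial function synthesis are decidable for programs over $+,-,\times,/$ (Section IV). If a total specification with $n$ inputs has no program, a single input built from $n$ infinitesimals refutes all programs, and this can be checked. With tuples of outputs the problem is undecidable.
2. If division is uncomputable, both problems are undecidable. They are decidable when the inputs range over a bounded box (Section V).
3. If only linear operations with rational coefficients are computable, both problems are decidable (Section VI).

We claim no complexity bounds and report no implementation.

## II. Preliminaries

We use standard facts on real closed fields [5] and valuations [6]. "Finitely generated" fields are so over $\mathbb Q$. The real closure of an ordered field $K$ is $\widetilde K$. Two orderings *agree on* a set $E$ if they give each element of $E$ the same sign.

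**(F1)** Real closed fields admit effective quantifier elimination and satisfy the same sentences. Hence a first-order statement about $\widetilde K$ with parameters in $K$ stays true under every ordering of $K$ that agrees with the given one on a suitable finite set.

**(F2)** For every $\alpha>0$ in $\widetilde K$ there are $a,b\in K$ with $0<a<\alpha<b$. Hence every unbounded interval meets $K$. Also, for $\alpha<\beta$, the interval $[\alpha,\beta]$ meets $K$ iff $(\alpha,\beta)$ does.

A valuation $v$ on an ordered field $K$ is *convex* if $0<a\le b$ implies $v(a)\ge v(b)$. We write $O_v$ for its ring, $vK$ for its value group, $Kv$ for its ordered residue field, and $\bar a$ for the residue of $a$. For $a\notin O_v$, including $a=\pm\infty$, we put $\bar a=\pm\infty$ according to the sign of $a$. The map $a\mapsto\bar a$ is monotone. The valuation has *rank one* if $vK$ is a nonzero subgroup of $\mathbb R$.

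**(F3)** A convex valuation extends to a convex valuation of $\widetilde K$, with value group $\mathbb Q\cdot vK$ and residue field $\widetilde{Kv}$. A finitely generated ordered field either embeds in $\mathbb R$ or has a convex valuation of rank one.

**(F4)** Let $v$ be a valuation of a finitely generated field $K$, trivial on $\mathbb Q$, and let $E\subseteq O_v\setminus\{0\}$ be finite. Then $O_v$ dominates a regular local ring $O$ that has fraction field $K$ and is a localization of a finitely generated $\mathbb Q$-algebra. Moreover, $O$ can be chosen with a regular system of parameters $t_1,\dots,t_s$ such that each element of $E$ is a unit of $O$ times a monomial in the $t_i$.

Fact (F4) is the local form of Hironaka's resolution theorem [7]. One resolves an affine model whose coordinate ring lies in $O_v$ and contains $E$, gives the divisor of $\prod E$ simple normal crossings, and localizes at the center of $v$.

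We order $F_d=\mathbb Q(\varepsilon_1,\dots,\varepsilon_d)$ so that each $\varepsilon_i$ is positive and smaller than all positive elements of $F_{i-1}$. Let $\mathcal R_d=\widetilde{F_d}$. For $d>0$, the order of vanishing in $\varepsilon_d$ is a convex rank-one valuation of $\mathcal R_d$ with residue field $\mathcal R_{d-1}$. Standard algorithms compare elements of $\mathcal R_d$, isolate roots, and compute values and residues [8]. One can also factor polynomials over finite extensions of $F_d$, and compute the ideal of relations over $\mathbb Q$ among finitely many elements of $\mathcal R_d$ [9].

An ordering of a finitely generated field is *scaled* if the ordered field is isomorphic to a finite extension of some $F_d$ inside $\mathcal R_d$.

## III. Synthesis of Real Functions

### A. Specifications and Programs

A *specification* is a quantifier-free formula $\Phi$ over the reals. It may use rational constants, $+,-,\times,/,<,=$, the inputs $\boldsymbol c=(c_1,\dots,c_n)$, and the output $y$. It may also use uncomputable real constants, functions and predicates $\boldsymbol u$. We fix $x/0=0$, since leaving it uninterpreted makes NRA itself undecidable [10].

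**Definition 1 (Programs and Realizers).** *Field terms* are built from rational constants and inputs by $+,-,\times,/$. *Ring terms* omit division. *Linear terms* are affine functions of $\boldsymbol c$ with rational coefficients. A field, ring or linear *program* has the form
$$\mathtt{case}\ C_1:r_1;\ \dots\ \mathtt{case}\ C_{k-1}:r_{k-1};\ \mathtt{default}:r_k,$$
where the $r_i$ are terms of that class and the *conditions* $C_i$ are Boolean combinations of comparisons between such terms.

Following [1], *total function synthesis* asks for a *realizer*: a program $R$ such that $\Phi[R/y]$ is valid. *Partial function synthesis* asks for a condition $C$ and a program $R$ such that $C\Rightarrow\Phi[R/y]$ and $(\exists y.\forall\boldsymbol u.\Phi)\Rightarrow C$ are valid.

*Example 1 (Square root).* Let $u$ be uncomputable and
$$\Phi:=(u\ge0\land u^2=c)\Rightarrow u\le y\le2u.$$
Every input has a valid output. There is no field realizer, because no rational function has the order of magnitude of $\sqrt c$ as $c\to0^+$. If we replace $c$ by $c_1^2+c_2^2$, then $|c_1|+|c_2|$ is a linear realizer.

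*Example 2.* The specification $c>0\Rightarrow1\le cy\le2$ has a field realizer but no ring realizer. The specification $c^2\le y\le2c^2$ has a ring realizer but no linear one.

**Theorem 2 (Classification).** *For the single-output specifications above, the existence of a solution to total function synthesis, and likewise to partial function synthesis, is*

- (a) *decidable for field programs;*
- (b) *undecidable for ring programs;*
- (c) *decidable for ring programs if the inputs range over a given box $[-B,B]^n$, $B\in\mathbb N$;*
- (d) *decidable for linear programs.*

*In the decidable cases a solution can be computed whenever one exists.*

### B. Eliminating the Uncomputables

Ackermann's reduction replaces the uncomputable functions and predicates by finitely many universally quantified real variables. By (F1) we can then compute a quantifier-free polynomial formula $S(\boldsymbol c,y)$ equivalent to $\forall\boldsymbol u.\Phi$. We work with $S$ from now on.

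Let $S_0:=\exists y.S$. The condition of a partial solution must be equivalent to $S_0$. So the partial problem is solvable iff both $S_0\Rightarrow S$ and $y>0\Leftrightarrow S_0$ have realizers. Restricting the inputs to a box amounts to adding the box as a premise. For the positive results it therefore suffices to treat total synthesis.

The next statement is an instance of Herbrand's theorem.

**Proposition 3.** *$S$ has no field realizer iff there is a tuple $\boldsymbol c$ in some ordered field such that $S(\boldsymbol c,y)$ has no solution in $\mathbb Q(\boldsymbol c)$. The same holds for ring realizers and $\mathbb Q[\boldsymbol c]$.*

*Proof.* For both classes, $S(\boldsymbol c,r)$ is a permitted condition whenever $r$ is a permitted term. So a realizer exists iff some finite disjunction $\bigvee_iS(\boldsymbol c,r_i)$ is valid over $\mathbb R$. By (F1), this is the same as validity in all ordered fields. By compactness, no such disjunction exists iff a single tuple in some ordered field falsifies $S(\boldsymbol c,r)$ for all terms $r$. ∎

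Together with Theorem 2(a), this gives:

**Corollary 4.** *It is decidable whether a sentence $\forall x_1\dots x_n\exists y.\psi$, with $\psi$ quantifier-free in the language of ordered rings, holds in all ordered fields.*

### C. A Synthesis Algorithm

For each decidable case we will define *refutations*. These are finite objects with two properties. Candidates for them can be enumerated and checked, and a refutation exists iff no realizer does.

> **Algorithm 1: Synthesis or Refutation**
>
> 1. Let $C:=\bot$ and let $R$ be the empty list of cases.
> 2. If $\neg C$ is unsatisfiable, return $R$.
> 3. Take the next pair of a condition $\pi$ and a term $r$. If $\pi\Rightarrow S(\boldsymbol c,r)$ is valid, append this case to $R$ and let $C:=C\lor\pi$.
> 4. Take the next candidate refutation. If it is a refutation, return "unrealizable". Otherwise go to step 2.

Both answers are correct. If a realizer exists, step 3 eventually collects all its cases. If none exists, step 4 eventually succeeds. Thus parts (a), (c) and (d) of Theorem 2 reduce to constructing refutations.

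## IV. Synthesizing Field Programs

The ordered field in Proposition 3 need not have a finite description. We keep the field $\mathbb Q(\boldsymbol c)$ and replace its ordering by a scaled one. The difficulty is that infinitely many terms must remain wrong under the new ordering.

### A. Changing the Ordering

The first lemma handles subfields of $\mathbb R$. Its part (b) is used in Section VI.

**Lemma 5.** *Let $\boldsymbol z\in\mathbb R^m$ satisfy a quantifier-free formula $\psi$ with rational coefficients.*

- (a) *$\mathbb Q(\boldsymbol z)$ has a scaled ordering under which $\psi(\boldsymbol z)$ holds.*
- (b) *$\psi$ is satisfied by a tuple of real algebraic numbers with the same $\mathbb Q$-linear relations as $\boldsymbol z$.*

*Proof.* Choose a transcendence basis $\boldsymbol x=(x_1,\dots,x_d)$ among the entries of $\boldsymbol z$. Add to $\psi$ equations generating the ideal of $\boldsymbol z$, and project onto the coordinates $\boldsymbol x$. The projection is defined by sign conditions on nonzero rational polynomials, none of which vanishes at $\boldsymbol x$. So it contains an open box with rational corners, and by (F1) it does so over every real closed field. Each $\boldsymbol x'$ in this box extends to a solution $\boldsymbol z'$ of $\psi$ such that $\boldsymbol z\mapsto\boldsymbol z'$ defines a homomorphism $\phi:\mathbb Q[\boldsymbol z]\to\mathbb Q[\boldsymbol z']$.

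(a) Work in $\mathcal R_d$, and let $\boldsymbol x'$ be the center of the box plus $(\varepsilon_1,\dots,\varepsilon_d)$. Every nonzero ideal of $\mathbb Q[\boldsymbol z]$ contains a nonzero element of $\mathbb Q[\boldsymbol x]$, so $\phi$ is injective. Pull the ordering back along $\phi$.

(b) Choose a nonzero $g\in\mathbb Q[\boldsymbol x]$ such that all $gz_i$ are integral over $\mathbb Q[\boldsymbol x]$. Let $e\ne0$ be a rational linear combination of the $z_i$. The norm of $ge$ down to $\mathbb Q(\boldsymbol x)$ is a nonzero element of $\mathbb Q[\boldsymbol x]$ and a multiple of $e$ in $\mathbb Q[\boldsymbol z]$. It is the determinant of a rational linear combination of fixed matrices, so its degree has a bound $N$ independent of $e$.

Take distinct primes $p_i>N$ and rationals $q_i$ such that the point $x_i'=q_i+2^{1/p_i}$ lies in the box, and extend it within $\mathcal R_0$. Since $[\mathbb Q(\boldsymbol x'):\mathbb Q]=\prod p_i$, no nonzero rational polynomial of degree at most $N$ vanishes at $\boldsymbol x'$. Hence $\phi(e)\ne0$. ∎

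**Lemma 6 (Reordering).** *Let $(K,<)$ be a finitely generated ordered field with a convex rank-one valuation $v$, and let $E\subseteq K\setminus\{0\}$ be finite. There are a finitely generated subfield $k\subseteq Kv$, of smaller transcendence degree than $K$ and containing the residues of $E\cap O_v$, and a finite set $E_0\subseteq k$, with the following property.*

*Let $<_0$ be any scaled ordering of $k$ that agrees with the ordering of $Kv$ on $E_0$. Then $K$ has a scaled ordering $<'$ and a $<'$-convex valuation $w$ with ordered residue field $(k,<_0)$ such that, for all $e\in E$:*

1. *$e$ has the same sign under $<$ and $<'$;*
2. *$v(e)$ and $w(e)$ have the same sign, and $e$ has the same residue under $v$ and $w$;*
3. *for every integer $N\ge1$, if $w(e)\in N\cdot wK$ then $v(e)\in N\cdot vK$;*
4. *if $v(e)$ is the least positive element of $vK$, then $w(e)$ is the least positive element of $wK$.*

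*Proof.* Apply (F4) to those of the elements $e$, $1/e$ and $e/e'$, for $e,e'\in E$, that lie in $O_v$. We have $s\ge1$ because $v$ is nontrivial, and we may assume $t_i>0$. The residue field $k$ of $O$ embeds in $Kv$ and has transcendence degree $d-s$, where $d$ is that of $K$.

Each $e\in E$ has the form $u_e\,t_1^{m_1}\cdots t_s^{m_s}$, where $u_e$ is a unit of $O$ and the $m_i$ are all nonnegative or all nonpositive. Let $E_0=\{\bar u_e:e\in E\}$. If $v(e)$ is the least positive element of $vK$, this monomial is a single $t_i$. The index $i$ is the same for all such $e$, because their quotients are units of $O$. Renumber so that $i=1$.

By Cohen's structure theorem, the completion of $O$ is $k[[t_1,\dots,t_s]]$. Hence $K\subseteq k((t_1))\cdots((t_s))$. Define $<'$ by the $<_0$-sign of the leading coefficient, and let $w$ be the leading exponent. Then $Kw=k$ and $wK=\mathbb Z^s$, ordered lexicographically with $w(t_1)$ as the least positive element. For $e$ as above, the leading coefficient is $\bar u_e$, and
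$$w(e)=(m_1,\dots,m_s),\qquad v(e)=\textstyle\sum_i m_i\,v(t_i)\quad\text{with all }v(t_i)>0.$$
Properties 1–4 follow.

Finally, lift the $d-s$ infinitesimals of $(k,<_0)$ to $O$. The residue map sends the field generated by the lifts order-isomorphically onto $F_{d-s}$. Adjoining $t_1,\dots,t_s$ in turn gives a copy of $F_d$, over which $K$ is finite. So $<'$ is scaled. ∎

### B. Gaps

A *gap* of $K$ is an interval $[\alpha,\beta]\subseteq\widetilde K$, with $\alpha<\beta$, that does not meet $K$. Subfields of $\mathbb R$ have no gaps. Under a rank-one valuation, every gap has one of two causes.

**Lemma 7 (Two Kinds of Gaps).** *Let $v$ be a convex rank-one valuation of $K$, and let $\alpha<\beta$ in $\widetilde K$. Then $[\alpha,\beta]$ is a gap iff one of the following holds for some $a,b\in K$ with $b>0$.*

- **(V)** *$a\notin[\alpha,\beta]$, and the closed interval between $v(\alpha-a)$ and $v(\beta-a)$ does not meet $vK$.*
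- **(R)** *The elements $\alpha'=(\alpha-a)/b$ and $\beta'=(\beta-a)/b$ have finite residues, and $[\bar\alpha',\bar\beta']$ does not meet $Kv$.*

*Proof.* Either condition excludes points of $K$, by monotonicity of values and of residues. For the converse, put
$$\delta(a):=\min\{v(\alpha-a),v(\beta-a)\}=\min\{v(\alpha-a),v(\beta-\alpha)\}.$$

We first show that $\delta$ attains a maximum on $K$. Let $\widehat K$ be the completion of $K$ inside that of $K(\alpha)$. Let $a_0\in\widehat K$ be the average of the conjugates of $\alpha$ over $\widehat K$. For $a\in K$, all conjugates of $\alpha-a$ have the same value, and nonzero integers have value $0$. Hence $v(a_0-a)\ge v(\alpha-a)$, and so $v(\alpha-a_0)\ge v(\alpha-a)$. Any $a\in K$ with $v(a-a_0)\ge v(\beta-\alpha)$ therefore maximizes $\delta$.

Fix such an $a$. By symmetry assume $a<\alpha$. If (V) fails, choose $b>0$ in $K$ with $v(\beta-a)\le v(b)\le v(\alpha-a)$. Then $0\le\bar\alpha'<\infty$ and $\bar\beta'>0$. No element of $Kv$ lies strictly between $\bar\alpha'$ and $\bar\beta'$, since a lift $e$ of it would put $a+be$ in the gap. By (F2) for $Kv$, this forces $0<\bar\alpha'\le\bar\beta'<\infty$. In particular $\delta(a)=v(b)$.

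If $\bar\alpha'<\bar\beta'$, then (F2) gives (R). If $\bar\alpha'=\bar\beta'=\bar e$ with $e\in K$, then $\delta(a+be)>\delta(a)$, which is impossible. So (R) also holds when the residues are equal. ∎

*Example 3.* At $c=\varepsilon_1$, the valid outputs of Example 1 form the interval $[\sqrt{\varepsilon_1},2\sqrt{\varepsilon_1}]$. This is a gap of $F_1$ of kind (V). For the task of computing $\sqrt{c_1}$ with error at most $c_2$, the input $(2,\varepsilon_1)$ gives a gap of kind (R).

**Proposition 8.** *Let $(K,<)$ be a finitely generated ordered field, let $E\subseteq K$ be finite, and let $\psi(y)$ be a quantifier-free formula over $K$ with no solution in $K$. Then $K$ has a scaled ordering that agrees with $<$ on $E$ and under which $\psi$ has no solution in $K$.*

*Proof.* We use induction on the transcendence degree. The solutions of $\psi$ in $\widetilde K$ form finitely many points and intervals. By (F2), they are covered by finitely many gaps and by the roots of a polynomial $p\in K[y]$ that has no root in $K$.

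If $K$ embeds in $\mathbb R$, there are no gaps. By (F1) and Lemma 5(a), some scaled ordering agrees with $<$ on $E$ and preserves the statement $\forall y.(\psi\Rightarrow p(y)=0)$. This ordering is as required.

Otherwise fix a convex rank-one valuation $v$. We cover each gap $[\alpha,\beta]$ by a set defined over $K$.

*Kind (V).* Let $\lambda\le\rho$ be $|\alpha-a|$ and $|\beta-a|$ in increasing order. Choose $N\ge1$ with $Nv(\lambda),Nv(\rho)\in vK$. By (F2) for $Kv$, there are $b_1,b_2\in K$ with $0<b_1\le\lambda^N$, $\rho^N\le b_2$, $v(b_1)=Nv(\lambda)$ and $v(b_2)=Nv(\rho)$. The gap lies in
$$\{y:\ b_1\le|y-a|^N\le b_2\},\tag{1}$$
and $[v(b_2),v(b_1)]$ does not meet $N\cdot vK$. Add $b_1$ and $b_1/b_2$ to $E$. If $v(b_2)<v(b_1)$, then $vK$ is not dense in $\mathbb R$, so it has a positive generator $v(\tau)$. In that case write $v(b_i)=l_iv(\tau)$, and also add $\tau$ and both $b_i/\tau^{l_i}$ to $E$.

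*Kind (R).* By Thom's lemma [5, Prop. 2.5.4], the closed interval $[\bar\alpha',\bar\beta']$ is defined by a formula
$$\chi(z)=\textstyle\bigvee_i\bigwedge_j\ \bar q_{ij}(z)\ge0,\qquad q_{ij}\in O_v[z].$$
This formula has no solution in $Kv$. The continuous semialgebraic function $\mu=\max_i\min_jq_{ij}$ attains a minimum $\mu_0$ on $[\alpha',\beta']$, and $\bar\mu_0\ge0$. Thus $\mu_0\ge0$ or $v(\mu_0)>0$. Fix $\eta>0$ in $K$ with $v(\eta)>0$. Since $v$ has rank one, $\mu_0^N\ge-\eta$ for some odd $N$. By (F2), there is $h\in K$ with $v(h)=0$ and $h\ge|\alpha'|,|\beta'|$. The gap lies in
$$\{a+bz:\ |z|\le h,\ \mu(z)^N\ge-\eta\}.\tag{2}$$
Add $h$, $\eta$ and the coefficients of the $q_{ij}$ to $E$.

Every solution of $\psi$ is now a root of $p$ or lies in one of the sets (1) and (2). Enlarge $E$ so that (F1) preserves this statement, and apply Lemma 6 to $E\setminus\{0\}$. The disjunction of all the formulas $\chi$ has coefficients in $k$ and no solution there. By induction, it still has none under some scaled ordering $<_0$ that agrees with the old one on $E_0$. Let $<'$ and $w$ be the resulting ordering and valuation of $K$.

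It remains to show that the sets (1) and (2), read under $<'$, do not meet $K$.

Suppose $a+bz\in K$ lies in (2). Then $w(z)\ge w(h)=0$. Since $w(\eta)>0$ and $N$ is odd, the $w$-residue of $z$ satisfies $\chi$ under $<_0$. This contradicts the choice of $<_0$.

Suppose $y\in K$ lies in (1), so that $w(b_2)\le Nw(y-a)\le w(b_1)$.

- If $v(b_1)=v(b_2)$, then $w(b_1)=w(b_2)\in N\cdot wK$. Property 3 gives $v(b_1)\in N\cdot vK$, a contradiction.
- Otherwise $w(b_i)=l_iw(\tau)$, and $\mathbb Zw(\tau)$ is a convex subgroup of $wK$ by property 4. So $w(y-a)=lw(\tau)$ for an integer $l$ with $l_2\le Nl\le l_1$. Then $Nlv(\tau)\in[v(b_2),v(b_1)]$, again a contradiction. ∎

### C. Refutations

**Proposition 9.** *Given a finite extension $K\subseteq\mathcal R_d$ of $F_d$ and a quantifier-free formula $\psi(y)$ over $K$, it is decidable whether $\psi$ has a solution in $K$.*

*Proof.* By root isolation and (F2), it suffices to decide whether $[\alpha,\beta]$ meets $K$, for given $\alpha\le\beta$ in $\mathcal R_d$. If $\alpha=\beta$, factorization decides this. For $\alpha<\beta$ we use induction on $d$. The answer is yes for $d=0$.

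For $d>0$, let $v$ be the order in $\varepsilon_d$. We first compute $Kv$ and $vK$. Compute a basis $\omega_1,\dots,\omega_r$ of the integral closure of $F_{d-1}[\varepsilon_d]$ in $K$ [11]. The valuation ring of $K$ is the localization of this Dedekind domain at the prime ideal $\mathfrak p$ of elements with residue $0$. Hence $Kv=F_{d-1}(\bar\omega_1,\dots,\bar\omega_r)$. The ideal $\mathfrak p$ is generated by $\varepsilon_d$ and by a basis of the $F_{d-1}$-linear combinations of the $\omega_i$ with residue $0$. The least value of these generators generates $vK$.

For given $a$ and $b$, condition (V) is now decidable, and (R) is decidable by induction. Search in parallel for a point of $K$ in $[\alpha,\beta]$ and for a pair $a,b$ satisfying (V) or (R). By Lemma 7, exactly one search succeeds. ∎

*Proof of Theorem 2(a).* A candidate is a tuple $\boldsymbol c\in\mathcal R_d^{\,n}$, with $d\le n$, together with field terms in $\boldsymbol c$ that evaluate to $\varepsilon_1,\dots,\varepsilon_d$. It is a refutation if $S(\boldsymbol c,y)$ has no solution in $\mathbb Q(\boldsymbol c)$. This is decidable by Proposition 9. By Propositions 3 and 8, a refutation exists iff there is no field realizer. ∎

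*Example 4.* All $n$ infinitesimals may be needed. For positive inputs, require $c_J\le y^2\le4c_J$ for some nonempty $J\subseteq\{1,\dots,n\}$, where $c_J=\prod_{j\in J}c_j$. The input $(\varepsilon_1,\dots,\varepsilon_n)$ is a refutation. In a finite extension of $F_d$, the finest convex valuation has a value group isomorphic to $\mathbb Z^d$. So if $d<n$, some $c_J$ has the same value as a square $b^2$, and a rational multiple of $b$ is a valid output.

**Remark 10 (Several Outputs).** Theorem 2(a) fails for tuples of outputs. Denef [12] proved that it is undecidable whether a polynomial $P\in\mathbb Z[c,y_1,\dots,y_m]$ has a zero in the rational function field $\mathbb Q(c)$. Consider
$$0<c<1\ \Rightarrow\ \big(c\le y_0^2\le4c\ \lor\ P(c,y_1,\dots,y_m)=0\big).$$
A zero of $P$ gives a realizer. Use it below a positive rational threshold smaller than all its positive poles, and use finitely many constants for $y_0$ elsewhere. Conversely, a realizer evaluated at $c=\varepsilon_1$ must satisfy the second disjunct.

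## V. Synthesizing Ring Programs

### A. Unbounded Inputs

We first obtain an undecidable problem about derivations. The encoding of Diophantine equations by the operators $x_i\,\partial/\partial x_i$ is known; see [13].

**Lemma 11.** *Given a derivation $D$ of a polynomial ring $\mathbb Q[\boldsymbol X]$, an ideal $\mathfrak a$ and a polynomial $g$, it is undecidable whether $Dh-g\in\mathfrak a$ for some $h\in\mathbb Q[\boldsymbol X]$.*

*Proof.* It is undecidable whether an integer polynomial $P$ has a zero in $\mathbb N^k$ [14]. Write $P(\boldsymbol a)=\sum_{j\in J}p_j\boldsymbol a^j$, where $J$ consists of all exponent vectors of degree at most $\deg P$. Take variables $x_1,\dots,x_k$ and $s_j$ for $j\in J$. Put $\theta_i=x_i\,\partial/\partial x_i$ and $\partial_j=\partial/\partial s_j$, and let $\mathbf 1_i$ be the $i$-th unit vector. Impose the following conditions on $h\in\mathbb Q[\boldsymbol x,\boldsymbol s]$:
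$$\begin{aligned}
(\theta_i-s_j\partial_{j+\mathbf 1_i})\,h&\in(s_j^2)+(s_l:l\ne j)\qquad\text{whenever }j,\ j+\mathbf 1_i\in J,\\
\textstyle\sum_jp_j\partial_jh&\in(\boldsymbol s),\\
\partial_0h-1&\in(\boldsymbol s,\ x_1-1,\dots,x_k-1).
\end{aligned}$$

If $P(\boldsymbol a)=0$ with $\boldsymbol a\in\mathbb N^k$, then $h=\boldsymbol x^{\boldsymbol a}\sum_j\boldsymbol a^js_j$ satisfies them. Conversely, let $h$ satisfy them, and let $f_j\in\mathbb Q[\boldsymbol x]$ be the coefficient of the monomial $s_j$ in $h$. The three lines give $f_j=\theta^jf_0$, then $P(\theta)f_0=0$, and $f_0\ne0$. Since $P(\theta)\boldsymbol x^{\boldsymbol a}=P(\boldsymbol a)\boldsymbol x^{\boldsymbol a}$, every exponent vector occurring in $f_0$ is a zero of $P$.

Each condition has the form $D_\nu h-g_\nu\in\mathfrak a_\nu$ for a derivation $D_\nu$. To merge them, add a variable $z_\nu$ for each condition, and let every $D_\nu$ vanish on the new variables. Put $D=\sum z_\nu D_\nu$ and $g=\sum z_\nu g_\nu$, and let $\mathfrak a$ be generated by all $z_\nu\mathfrak a_\nu$. A common solution of the conditions satisfies $Dh-g\in\mathfrak a$. Conversely, if $Dh-g\in\mathfrak a$, comparing coefficients of the monomials $z_\nu$ shows that $h|_{\boldsymbol z=0}$ is a common solution. ∎

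*Proof of Theorem 2(b).* Take an instance of Lemma 11 with $\boldsymbol X=(X_1,\dots,X_m)$ and $\mathfrak a=(a_1,\dots,a_q)$. For a new variable $t$, put $d_0=t$ and $d_i=t\,DX_i$. Let $\boldsymbol G(\boldsymbol X,t)$ list the polynomials
$$X_i':=X_i+d_i\ \ (1\le i\le m),\qquad d_id_j,\ \ d_id_jd_l\ \ (0\le i,j,l\le m),\qquad ta_1,\dots,ta_q.$$
We claim that
$$\mathbb Q[\boldsymbol G]=\{h_0+th_1+t^2h_2:\ h_0,h_1\in\mathbb Q[\boldsymbol X],\ h_2\in\mathbb Q[\boldsymbol X,t],\ h_1-Dh_0\in\mathfrak a\}.\tag{3}$$

The right side contains $\boldsymbol G$ and is an algebra by the Leibniz rule. For the other inclusion, note that $\mathbb Q[\boldsymbol X,t]=\mathbb Q[\boldsymbol X',d_0,\dots,d_m]$. Every monomial of degree at least two in the $d_i$ is a product of monomials of degrees two and three. Hence $t^2\mathbb Q[\boldsymbol X,t]\subseteq\mathbb Q[\boldsymbol G]$. Modulo $t^2$ we have $f(\boldsymbol X')\equiv f+tDf$ and $f(\boldsymbol X')\,ta_i\equiv tfa_i$ for all $f\in\mathbb Q[\boldsymbol X]$. This proves (3).

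Now make $\boldsymbol X$ and $t$ uncomputable, and let
$$\Phi:=\big(\boldsymbol X\in[0,1]^m\land t\ge1\land\boldsymbol c=\boldsymbol G(\boldsymbol X,t)\big)\ \Rightarrow\ (y-t\,g(\boldsymbol X))^2\le t.$$
With division, one recovers $t=d_0^3/d_0^2$, $d_i=d_0d_i/t$ and $X_i=X_i'-d_i$ from the inputs. So $\boldsymbol G$ is injective for $t\ge1$, and $\Phi$ always has a field realizer. In particular, its total and partial problems coincide. We show that $\Phi$ has a ring realizer iff $Dh-g\in\mathfrak a$ for some $h$.

Suppose such an $h$ exists. By (3), $h+tg=r(\boldsymbol G)$ for a polynomial $r$. Choose an integer $T\ge1$ with $h^2\le T$ on $[0,1]^m$. Then $r(\boldsymbol c)$ is a valid output whenever $t\ge T$. The polynomials $\boldsymbol G$ separate the points of the compact set $[0,1]^m\times[1,T]$. By the Stone–Weierstrass theorem, some rational polynomial $r'$ satisfies $|r'(\boldsymbol G)-tg|\le1$ there. Since $t^2$ is an input, a ring program can test $t^2\ge T^2$ and return $r$ or $r'$ accordingly.

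Conversely, suppose there is a ring realizer. Fix $\boldsymbol X^*\in[0,1]^m$ with algebraically independent coordinates. Some case, with term $r$, is executed on $\boldsymbol G(\boldsymbol X^*,t)$ for an unbounded set of values of $t$. Put $h=r(\boldsymbol G)-tg$. Then $h(\boldsymbol X^*,t)^2\le t$ for these values, so $h(\boldsymbol X^*,t)$ is constant in $t$. By algebraic independence, $h\in\mathbb Q[\boldsymbol X]$. As $h+tg\in\mathbb Q[\boldsymbol G]$, equation (3) gives $Dh-g\in\mathfrak a$. ∎

The problem thus stays undecidable even if a correct program with division is supplied.

### B. Bounded Inputs

For bounded inputs we follow Section IV, with modules in place of fields.

**Definition 12 (Module Constraint).** A *constraint* over an ordered field $K$ is a triple $(A,M,I)$. Here $A\subseteq K$ is a $\mathbb Q$-algebra with finitely many generators, each bounded in absolute value by an integer. Further, $M\subseteq K$ is a finitely generated $A$-module, and $I=(\alpha,\beta)$ with $\alpha,\beta\in K\cup\{\pm\infty\}$. The constraint *holds* if $M\cap I=\emptyset$. It is *trivial* if $M=0$ or $\alpha\ge\beta$.

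The truth of a trivial constraint depends only on the relative order of $\alpha$, $\beta$ and $0$. In a subfield of $\mathbb R$, a nonzero $M$ is dense, so only trivial constraints can hold.

Let $v$ be a convex rank-one valuation of $K$. Then $A\subseteq O_v$ by boundedness. We *expand* a nontrivial constraint as follows. Let $b$ be the largest absolute value of a generator of $M$, so that $1\in M/b\subseteq O_v$. Put
$$\alpha'=\alpha/b,\qquad\beta'=\beta/b,\qquad M^+=\{m\in M:v(m)>v(b)\}.$$
The module $M^+$ is finitely generated because $A$ is Noetherian.

- The *residual constraint* is $(\bar A,\overline{M/b},(\bar\alpha',\bar\beta'))$, over $Kv$.
- For each $e\in\{\bar\alpha',\bar\beta'\}\cap\overline{M/b}$, choose $m_e\in M$ with $\overline{m_e/b}=e$, and form the *child* $(A,M^+,I-m_e)$.

An element $m\in M$ lies in $I$ if $\overline{m/b}\in(\bar\alpha',\bar\beta')$, and only if $\overline{m/b}\in[\bar\alpha',\bar\beta']$. Therefore
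$$\text{a nontrivial constraint holds iff its residual constraint and all its children hold.}\tag{4}$$

**Lemma 13.** *Expand children recursively, stopping at trivial constraints and wherever the residual constraint fails. The resulting tree is finite.*

*Proof.* Otherwise there is an infinite branch, with modules $M=M_0\supsetneq M_1\supsetneq\cdots$ and scaling factors $b_0,b_1,\dots$ of strictly increasing value. Let $\mathfrak p=\{a\in A:v(a)>0\}$. Each $M_j/M_{j+1}$ is a nonzero torsion-free $A/\mathfrak p$-module, so the chain stays strict after localizing at $\mathfrak p$.

If the values $v(b_j)$ were bounded, some $\mathfrak p^NM$ would lie in every $M_j$, because $\mathfrak p$ is finitely generated and $v$ has rank one. This is impossible, since $(M/\mathfrak p^NM)_{\mathfrak p}$ has finite length. Hence $v(b_j)\to\infty$.

The length of the interval is constant along the branch. So at some node, $\bar\alpha'$ and $\bar\beta'$ are not both finite. That node has a child, so one of them, say $e$, lies in $\overline{M/b}$. Then $e+1$ or $e-1$ violates the residual constraint, and the expansion should have stopped. ∎

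**Proposition 14.**

- (a) *It is decidable whether a given constraint over $\mathcal R_d$ holds.*
- (b) *Suppose finitely many constraints hold in a finitely generated ordered field $K$, and let $E\subseteq K$ be finite. Then they hold under a scaled ordering that agrees with the given one on $E$.*

*Proof.* (a) We use induction on $d$. The case $d=0$ was noted after Definition 12. For $d>0$, build the tree of Lemma 13 for the order in $\varepsilon_d$, decide the residual constraints by induction, and apply (4).

Computing $M^+$ and the $m_e$ requires the linear relations among finitely many elements $e_i\in\mathcal R_{d-1}$, with coefficients polynomial in the generators of $\bar A$. To find them, take a new transcendental $\tau$ and compute the ideal of relations among these generators and the $\tau e_i$. This ideal is homogeneous in the variables for the $\tau e_i$, and its part of degree one consists of the required relations.

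(b) We use induction on the transcendence degree. Add to $E$ the elements whose signs express the bounds on the generators. If $K$ embeds in $\mathbb R$, all the constraints are trivial, and Lemma 5(a) applies.

Otherwise build their finite trees for a convex rank-one valuation. Add to $E$ the generators of each $A$ and, at each node, the elements $\alpha$, $\beta$ and $\beta-\alpha$. At each nontrivial node, also add $b$, $\alpha'$, $\beta'$ and the generators of $M/b$. Omit zero and infinite entries, and apply Lemma 6.

The residual constraints are constraints over $k$, and they hold. By induction they hold under a scaled ordering $<_0$ that agrees with the old one on $E_0$. Let $<'$ and $w$ be as in Lemma 6. The residue maps of $v$ and $w$ agree on $E$, hence on each $A$ and each $M/b$. So (4) is valid for $<'$ and $w$, with the same residual constraints and the same children. Trivial constraints keep their truth values. From the leaves upward, every node holds under $<'$. ∎

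*Proof of Theorem 2(c).* A refutation is a tuple $\boldsymbol c\in\mathcal R_n^{\,n}$ in the box such that $S(\boldsymbol c,y)$ has no solution in $A=\mathbb Q[\boldsymbol c]$. To check a candidate, split the solution set into points and open intervals $I$. Membership of a point in $A$ is decidable by Gröbner bases. The constraints $(A,A,I)$ are decidable by Proposition 14(a).

A refutation excludes a realizer by Proposition 3. Conversely, if there is no realizer, Proposition 3 gives such a tuple in some ordered field. Split its solution set over $\widetilde{\mathbb Q(\boldsymbol c)}$, and let $K$ be generated by $\boldsymbol c$, the points, and the finite endpoints. By (F1) and Proposition 14(b), some scaled ordering of $K$ preserves the box, the splitting and the constraints $(A,A,I)$. The points stay outside $A$ under any ordering. Since $K$ has transcendence degree at most $n$, we obtain a refutation. ∎

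## VI. Synthesizing Linear Programs

A linear program cannot evaluate $S$, so Proposition 3 does not apply. We must account for inputs that linear conditions cannot tell apart.

### A. Sign Assignments

Let $\Lambda\cong\mathbb Q^{n+1}$ be the space of linear terms. For $\sigma:\Lambda\to\{-1,0,1\}$ and finite $L\subseteq\Lambda$, let $U_L(\sigma)$ be the set of real inputs at which each $\ell\in L$ has sign $\sigma(\ell)$. Call $\sigma$ *good* if, for some finite $L$ and some $r\in\Lambda$, the formula $S(\boldsymbol c,r(\boldsymbol c))$ holds throughout $U_L(\sigma)$.

**Lemma 15.** *$S$ has a linear realizer iff every $\sigma$ is good.*

*Proof.* Given a realizer, let $L$ contain the differences of the terms it compares. A single case is executed throughout $U_L(\sigma)$. Conversely, the assignments that agree with a given $\sigma$ on its set $L$ form an open subset of the compact space $\{-1,0,1\}^\Lambda$. Finitely many of these subsets cover the space, and the corresponding cases form a realizer. ∎

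We parametrize assignments as in the classical description of orderings of $\mathbb Q^{n+1}$ [15].

**Definition 16 (Frame).** A *frame* is a basis of $\Lambda$ split into nonempty tuples $\boldsymbol\ell_1,\dots,\boldsymbol\ell_k$ and a possibly empty tuple $\boldsymbol h$. We write $g_i$ for the first entry of $\boldsymbol\ell_i$. A *parameter* $\xi$ consists of real tuples $\boldsymbol\xi_1,\dots,\boldsymbol\xi_k$ of matching lengths, each with first entry $1$. For $\delta>0$, let $U(\xi,\delta)$ be the set of inputs satisfying
$$\boldsymbol h=0,\qquad g_i>0,\qquad\|\boldsymbol\ell_i-g_i\boldsymbol\xi_i\|_\infty<\delta g_i\quad(i\le k),\qquad g_{i+1}<\delta g_i\quad(i<k).$$
Let $V_\delta(\xi)\subseteq\mathbb R^{n+1}$ be the set of *real* affine functions $r$ such that $S(\boldsymbol c,r(\boldsymbol c))$ holds throughout $U(\xi,\delta)$. Put $V(\xi)=\bigcup_{\delta>0}V_\delta(\xi)$.

Call a real tuple *independent* if its entries are linearly independent over $\mathbb Q$. Call $\xi$ independent if each $\boldsymbol\xi_i$ is.

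**Lemma 17.** *$S$ has no linear realizer iff $V(\xi)$ has no rational point for some frame and some independent $\xi$.*

*Proof.* An independent $\xi$ defines an assignment $\sigma_\xi$ as follows. Write $\ell=\sum_i\boldsymbol q_i\cdot\boldsymbol\ell_i+\boldsymbol q\cdot\boldsymbol h$. Let $\sigma_\xi(\ell)$ be the sign of $\boldsymbol q_i\cdot\boldsymbol\xi_i\ne0$ for the least $i$ with $\boldsymbol q_i\ne0$, and let it be $0$ if there is no such $i$.

On $U(\xi,\delta)$ we have $\ell/g_i=\boldsymbol q_i\cdot\boldsymbol\xi_i+O(\delta)$ for this $i$, and $\ell=0$ if there is none. So each $U_L(\sigma_\xi)$ contains some $U(\xi,\delta)$.

Conversely, given $\delta$, choose a rational $\delta'\in(0,\delta)$ and rationals $q_{ij}^-<\xi_{ij}<q_{ij}^+$ within $\delta$ of $\xi_{ij}$. Let $L$ consist of $\boldsymbol h$ and of all $g_i$, $\ell_{ij}-q_{ij}^\pm g_i$ and $\delta'g_i-g_{i+1}$. Then $U_L(\sigma_\xi)\subseteq U(\xi,\delta)$. Hence $\sigma_\xi$ is good iff $V(\xi)$ has a rational point.

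By Lemma 15, it remains to show that every $\sigma$ that is not good has the form $\sigma_\xi$. All sets $U_L(\sigma)$ are then nonempty. By compactness, $\sigma$ is the sign assignment of a tuple $\boldsymbol c^*$ in an ordered field extending $\mathbb R$.

Start with $W_1=\Lambda$. As long as $W_i$ does not vanish at $\boldsymbol c^*$, pick in a basis of $W_i$ an element $g_i$ of largest absolute value at $\boldsymbol c^*$, and change its sign to make it positive. For $\ell\in W_i$, let $\phi_i(\ell)$ be the real number infinitely close to $\ell(\boldsymbol c^*)/g_i(\boldsymbol c^*)$. Put $W_{i+1}=\ker\phi_i$. Let $\boldsymbol\ell_i$ be a basis of $W_i$ modulo $W_{i+1}$ that starts with $g_i$, and let $\boldsymbol\xi_i=\phi_i(\boldsymbol\ell_i)$. Let $\boldsymbol h$ be a basis of the last space. Then $\xi$ is independent and $\sigma=\sigma_\xi$. ∎

### B. Refutations

For a real tuple $\boldsymbol\zeta$ and a tuple $\boldsymbol\lambda$ of rational affine functions on $\mathbb R^{n+1}$, let
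$$Z(\boldsymbol\zeta,\boldsymbol\lambda)=\{r:\ \boldsymbol\zeta\cdot\boldsymbol\lambda(r)=0,\ \boldsymbol\lambda(r)\ne0\}.$$
If $\boldsymbol\zeta$ is independent, this set has no rational point. The dimension descent in the next proof follows the algorithms for integer and rational points in convex sets [16], [17].

**Lemma 18.** *If $V(\xi)$ has no rational point, it is covered by finitely many sets $Z(\boldsymbol\zeta,\boldsymbol\lambda)$ with $\boldsymbol\zeta$ independent.*

*Proof.* We first show that $V(\xi)$ is a finite union of convex sets. Let $r$ and $r'$ lie in one connected component of $V_\delta(\xi)$. For each $\boldsymbol c\in U(\xi,\delta)$, the values $r(\boldsymbol c)$ and $r'(\boldsymbol c)$ lie in one connected set of valid outputs. This set is an interval, because there is a single output. So the segment from $r$ to $r'$ lies in $V_\delta(\xi)$, and the components are convex.

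The sets $V_\delta(\xi)$ form a semialgebraic family, so the number of their components has a bound $N$ independent of $\delta$. They grow as $\delta$ decreases. Thus "lying in one component of some $V_\delta(\xi)$" is an equivalence relation on $V(\xi)$ with at most $N$ classes, each convex.

It now suffices to cover a nonempty convex set $C$ without rational points. We use induction on the dimension of a rational affine subspace $H\supseteq C$. Rational points are dense in $H$, so $C$ has no interior in $H$. Hence some real affine function vanishes on $C$ but not on all of $H$. Expand its coefficients in a $\mathbb Q$-basis $\boldsymbol\zeta$ of their span, to write it as $\boldsymbol\zeta\cdot\boldsymbol\lambda$. The part of $C$ outside $Z(\boldsymbol\zeta,\boldsymbol\lambda)$ is $C\cap\{\boldsymbol\lambda=0\}$. It is either empty or a convex subset of the smaller rational subspace $H\cap\{\boldsymbol\lambda=0\}$. ∎

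*Proof of Theorem 2(d).* A refutation consists of a frame, rational tuples $\boldsymbol\lambda_1,\dots,\boldsymbol\lambda_q$, and real algebraic $\xi,\boldsymbol\zeta_1,\dots,\boldsymbol\zeta_q$, each independent, such that
$$V(\xi)\subseteq Z(\boldsymbol\zeta_1,\boldsymbol\lambda_1)\cup\dots\cup Z(\boldsymbol\zeta_q,\boldsymbol\lambda_q).\tag{5}$$
Independence is decidable by linear algebra in a number field. Condition (5) is a first-order formula in $\xi$ and the $\boldsymbol\zeta_j$ with rational coefficients, so it is decidable too.

A refutation excludes a realizer by Lemma 17. If there is no realizer, Lemmas 17 and 18 give such data with real entries. After quantifier elimination, Lemma 5(b) replaces these entries by algebraic ones. It preserves (5), independence, and the first entries $1$. ∎

## VII. Related Work

*Synthesis.* Uncomputable symbols were introduced in [2]. Their reading as universal quantifiers, and our definition of partial function synthesis, are due to Hozzová and Bjørner [1]. For linear specifications, witnesses can be extracted from quantifier elimination or instantiation [18], [19]. Hajdu et al. [3] give a superposition calculus for first-order specifications that finds a program whenever one exists. Their theorem does not address termination when none exists.

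The closest work on NRA is by Akshay et al. [4]. For one output, they synthesize programs with loops on rational inputs, and they show that loop-free programs do not always suffice. Theorem 2 concerns the complementary question, over real inputs, of recognizing the specifications for which loop-free programs do suffice.

*Unrealizability.* Caulfield et al. [20] prove undecidability results for syntax-guided synthesis and identify decidable fragments. Hu et al. [21] decide unrealizability for linear integer arithmetic over finitely many examples. Our refutations show that every program fails somewhere in an infinite input space. Finitely many real examples cannot do this for Example 1, where any finite set of positive inputs can be handled by a table.

*Ordered and valued fields.* Tung [22] decides $\forall\exists$-sentences for several classes of unordered fields. There, a quantifier-free formula in one variable defines a finite or cofinite set, so gaps do not arise. Replacing a valuation by a simpler one while keeping finite data is a known technique [23]. Lemma 6 is a version of it, and the averaging argument in Lemma 7 is standard. Proposition 8 uses them to preserve a universally quantified statement about the field.

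Acquistapace, Andradas and Broglia [24] combine resolution of singularities, induction on dimension and enumeration to decide generic separation of semialgebraic sets by a polynomial. Krug [25] shows that the polynomials bounded on a semialgebraic set need not form a finitely generated ring. Our undecidability proof also exploits cancellation at infinity.

## VIII. Conclusions

For single-output NRA specifications with uncomputable symbols, the existence of a recursion-free program is decidable with all four arithmetic operations and with linear operations only. Without division it is undecidable in general, and decidable over a bounded box. Decidability is therefore not monotone in the set of computable operations.

Several questions remain open. Algorithm 1 terminates by enumeration, and we do not know the complexity of the decidable cases. We also do not know the least number of outputs that makes synthesis of field programs undecidable. Finally, the refutations of Section IV are tuples over real closed fields with infinitesimals, which Z3 can already represent [8]. It would be useful to find them by model-based search.
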